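# A universal correlation clustering for all cluster size bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The C³ method of Hou, Emad, Puleo, Ma and Milenkovic groups mutated genes by correlation clustering with a bound on the cluster size. It uses the bound only in its last step, where oversized clusters are cut arbitrarily into blocks. We ask how much must be lost by working in this order, and show that the answer is exactly a factor of 2. Every instance has a single clustering that yields a 2-approximation for every size bound, however the blocks are chosen. An instance with four genes rules out any smaller factor, while an optimal unconstrained clustering guarantees only a factor of 3. Our main result is a deterministic polynomial-time algorithm with factor $2+\varepsilon$ whenever the negative weights are bounded by a constant, as they are in all the weighting schemes of C³. The previous factors were 9 for weighted instances and $3.773+\varepsilon$ for unweighted ones. For unbounded negative weights, a simple rounding algorithm achieves a factor of 4.

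## 1 Introduction

Correlation clustering [1] partitions a set of objects using pairwise evidence of similarity and dissimilarity. Applications often require small clusters, but rarely say how small. In their search for cancer driver pathways, for example, Hou et al. [2] report results for five different size bounds.

Several algorithms are available when the bound is known. Puleo and Milenkovic [3] introduced the size-bounded problem and obtained ratios from 6 to about 6.275, depending on the weights. For unweighted instances, Ji et al. [4] obtained 5.37, and Ma et al. [5] recently obtained an expected ratio of $1.7537+\varepsilon$. These algorithms solve a new problem for each bound.

The C³ method [2] works differently. Neither its linear program nor the neighborhoods formed by its rounding depend on the bound. Large neighborhoods are cut into blocks afterwards, and the result is a 9-approximation. One underlying clustering therefore serves all bounds. Ma et al. [5] also study such a downsizing step. For unweighted instances, they show that it turns any unconstrained $\beta$-approximation into a $(2\beta+1)$-approximation. With the algorithm of [6], this gives $3.773+\varepsilon$.

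However, no improvement in $\beta$ can bring this estimate below 3, and these results do not say how much of the loss is unavoidable. We determine the unavoidable loss exactly and, for bounded weights, attain it up to $\varepsilon$ in polynomial time.

Section 2 defines the problem and relates our ideas to earlier work. Section 3 describes the algorithms, Section 4 states their guarantees, and Section 5 discusses what remains open. The proofs of the theorems are in the Supplement.

## 2 Approach

An instance is a complete graph $(V,E)$ on $n$ vertices. Each edge has nonnegative rational weights that obey the conditions of [2]:
$$w^+_e\le 1,\qquad w^+_e+w^-_e\ge 1. \tag{1}$$
The instance is *unweighted* if each pair $(w^+_e,w^-_e)$ is $(1,0)$ or $(0,1)$. For a function $f$ on edges, $f(E')$ denotes its sum over $E'\subseteq E$, and $f(v,S)$ its sum over the edges from $v$ to $S\setminus\{v\}$. We identify a clustering $\mathcal C$ with the set of edges inside its clusters, so that
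$$\operatorname{cost}(\mathcal C)=w^+(E\setminus\mathcal C)+w^-(\mathcal C).$$
A clustering is *$k$-bounded* if every cluster has at most $k$ vertices; in the notation of [2], $k=K+1$. Let $\mathrm{opt}_k$ be the least cost of such a clustering.

**Definition 1.** A *$k$-split* of $\mathcal C$ divides each cluster, in any way, into blocks of size $k$ and at most one smaller block. The clustering $\mathcal C$ is *$\rho$-universal* if, for every $k$, every $k$-split of $\mathcal C$ costs at most $\rho\cdot\mathrm{opt}_k$.

Our starting point is that a universal clustering should be more reluctant to merge than an optimal one. Doubling the negative weights gives the right amount of reluctance: an exact optimum of the doubled instance is 2-universal.

Substituting a constant-factor approximation for this optimum loses the factor 2. The main algorithm therefore divides the vertices into two groups. On *heavy* vertices, whose degree is at least of the order of the square root of the optimal cost, the doubled instance can be solved almost exactly. On *light* vertices, no single rounding step has much effect on the total. There we solve a relaxation for each $k$ and round all the solutions together, using multiplicative weights [7] to keep them in balance.

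The closest earlier results are [2] and [5]. Simultaneous guarantees in correlation clustering have also been studied for norms [8] and for resolution parameters [9]. We use the following known ideas:

- Correlation rounding is from [10, 11]. It was brought to correlation clustering in [12], along with the charging of rounding errors to triangles.
- Atoms are from [13, 14]. Covariance inequalities were combined with triangle analyses in [14, 6].
- Treating influential variables separately is a theme of simultaneous approximation [15].
- Algorithm 1 combines pivoting [16, 17] with a random radius. Its analysis is close to that of Adriaens [18].

The main new technical ingredient is a rounding step that pays for a clustering and for its later splitting within a total factor of $2+\varepsilon$ (Lemmas 3 and 4).

## 3 Methods

### 3.1 Clustering Weights

The doubled objective is
$$F(\mathcal C)=w^+(E\setminus\mathcal C)+2w^-(\mathcal C).$$
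In an unweighted instance, $F$ favors merging two groups only if more than two thirds of the edges between them are positive.

The main algorithm assumes that $w^-_e\le\tau$ for a fixed $\tau\ge1$. In C³, a negative weight is an overlap ratio in $[0,1]$ multiplied by a user-chosen constant $a$, and any weight changed by normalization ends up at most 1. Thus $\tau=\max\{1,a\}$ covers all of its weighting schemes.

### 3.2 Clustering Algorithms

The first algorithm uses the constraints of the C³ linear program with a different objective. It requires only (1).

> **Algorithm 1**
>
> 1. Minimize $\sum_e\big(3w^+_ex_e+4w^-_e(1-x_e)\big)$ over $x\in[0,1]^E$, subject to the triangle inequalities.
> 2. For a radius $\alpha\in(0,1/2)$, call $e$ *short* if $x_e\le\alpha$ and *long* otherwise. Repeatedly remove a cluster consisting of a pivot and its remaining short neighbors. Choose the pivot so that the number of short edges newly cut is at most twice the number of long edges inside the cluster.
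> 3. Try all $O(n^2)$ distinct sets of short edges, and return the clustering with the least value of $F$.

The second algorithm uses the Sherali–Adams relaxation. A *pseudo-clustering of level $r$* assigns to each set of at most $r$ vertices a distribution on its partitions, consistently under restriction. Write $u\sim v$ for the event that $u$ and $v$ are together, and set
$$y_{uv}=\Pr[u\sim v],\qquad x_{uv}=1-y_{uv},\qquad y_{uvz}=\Pr[u\sim v\sim z].$$
The *LP-cost* of an edge is $\ell_e=w^+_ex_e+w^-_ey_e$. The pseudo-clustering is *$k$-bounded* if
$$\sum_v\Pr[\pi\text{ occurs and }v\sim u]\le k\Pr[\pi\text{ occurs}]$$
whenever $\pi$ is a partition of a set of fewer than $r$ vertices that contains $u$. For fixed $r$, minimizing the total LP-cost under these constraints is a linear program of polynomial size. Every $k$-bounded clustering is feasible for it.

> **Algorithm 2**
>
> 1. Trim the output of Algorithm 1 into nearly perfect clusters and singletons. If the resulting cost is at most $1/3$, return this clustering.
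> 2. Divide $V$ into a heavy set $H$ and a light set $L$ (Section S4).
> 3. Cluster $H$ so that $F$ is minimized up to a small additive error (Lemma 6).
> 4. Solve the $k$-bounded relaxation on $L$ for each relevant $k$, and give initial weights to representative solutions.
> 5. While light vertices remain, form the weighted average of these solutions and use it to remove and partition one region (Lemma 4). Shift weight toward the solutions for which this step was expensive (Lemma 7).
> 6. Return the clusters of $H$ and of $L$.

## 4 Results

### 4.1 The cost of postponing the size bound

**Theorem 1.** *Assume (1).*

1. *Every minimizer of $F$ is 2-universal.*
2. *There are arbitrarily large unweighted instances with no $\rho$-universal clustering for any $\rho<2$.*
3. *Every minimizer of the ordinary cost is 3-universal, and 3 cannot be replaced by a smaller constant.*

The smallest of our examples for part 2 arises from mutation data. Suppose that genes 1 and 2 are mutated only in the first patient, gene 3 only in the second, and gene 4 only in the third. The exclusivity and coverage weights of [2], with $a=1$, make the edge between genes 1 and 2 negative and the other five edges positive.

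Here $\mathrm{opt}_4=1$, and any clustering with more than one cluster costs at least 2. If all four genes are kept together, the 3-split that isolates gene 3 costs 4, while $\mathrm{opt}_3=2$.

### 4.2 Polynomial-time guarantees

**Theorem 2.** *For every fixed $\varepsilon>0$ and $\tau\ge1$, Algorithm 2 computes a $(2+\varepsilon)$-universal clustering in deterministic polynomial time on all instances that satisfy (1) and $w^-_e\le\tau$.*

**Theorem 3.** *Algorithm 1 computes a 4-universal clustering in deterministic polynomial time on all instances that satisfy (1).*

The table compares these factors with the earlier ones for methods that apply the size bound last. The lower bound needs no complexity assumption.

| Weights | Earlier factor | This paper | Lower bound |
|---|---|---|---|
| Unweighted | $3.773+\varepsilon$ [5] | $2+\varepsilon$ | 2 |
| (1) and $w^-_e\le\tau$ | 9 [2] | $2+\varepsilon$ | 2 |
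| (1) only | 9 [2] | 4 | 2 |

The ratio $1.7537+\varepsilon$ of [5] concerns a bound given in advance. By Theorem 1, no single clustering can guarantee that ratio for all bounds.

## 5 Discussion and Conclusion

Applying the size bound last, as C³ does, costs exactly a factor of 2 in the worst case. For bounded weights, requiring polynomial time adds only $\varepsilon$.

Two limitations remain. The exponent in the running time of Algorithm 2 is very large, so only Algorithm 1 is a candidate for practical use; we have tested neither on data. Also, for unbounded negative weights a 2-universal clustering exists, but we compute only a 4-universal one.

One could also let the algorithm choose the blocks. This cannot bring the factor below the golden ratio $\varphi$. Take positive cliques $Q_1,Q_2$ of sizes $s,t$, where $t<s<2t$. Make the edges between them negative, and add a vertex $v$ that is positive to all others. Then $\mathrm{opt}_n\le t$ and $\mathrm{opt}_s\le s$. Every $s$-split of $\{Q_1\cup\{v\},Q_2\}$ costs $s+t$.

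Every other clustering costs at least $s$. This is clear if both cliques stay whole. Otherwise, the clustering pays at least $t-1$ inside a clique, and at least $t$ on $t$ edge-disjoint inconsistent triangles through $v$. The factor is thus at least $\min\{s/t,\,1+t/s\}$, which tends to $\varphi$ as $s/t\to\varphi$. The exact factor for this variant lies in $[\varphi,2]$, and we leave it open.

---

## Supplement – Proofs of the Performance Guarantees

### S1 Splitting, and proofs of Theorems 1 and 3

Let $\chi_k(s)$ be the number of edges that a $k$-split cuts in a cluster of size $s$. Let $\chi_k(\mathcal C)$ be the sum of these numbers over the clusters of $\mathcal C$.

**Observation 1.** *If real numbers $s_i\in[0,k]$ have sum at most $s$, then $\sum_is_i^2\le s^2-2\chi_k(s)$.*

Indeed, by convexity the sum of squares is maximized by the block sizes of a $k$-split. It follows that $\chi_k$ is nonincreasing in $k$. It also follows that $\chi_k(\mathcal C)\le|\mathcal C\setminus\mathcal B|$ for every $k$-bounded clustering $\mathcal B$, as in [5, Lemma 1].

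Since $w^+_e\le1$, every $k$-split of $\mathcal C$ costs at most $\operatorname{cost}(\mathcal C)+\chi_k(\mathcal C)$. This is the quantity that we bound throughout. By (1), we have $|\mathcal C\setminus\mathcal B|\le w^-(\mathcal C)+w^+(E\setminus\mathcal B)$. Hence, for every $k$-bounded $\mathcal B$,
$$\operatorname{cost}(\mathcal C)+\chi_k(\mathcal C)\le F(\mathcal C)+w^+(E\setminus\mathcal B)=2\operatorname{cost}(\mathcal B)+F(\mathcal C)-F(\mathcal B). \tag{2}$$

**Proof of Theorem 1.** Part 1 is immediate from (2). So is the upper bound in part 3, because $F(\mathcal C)\le2\operatorname{cost}(\mathcal C)$.

For the lower bounds, take a positive clique on $N$ vertices. Add a vertex $v$ that is positive to $p$ of them and negative to the rest, where $N/2<p<N$. The single cluster costs $N-p$, and every other clustering costs at least $p$. Isolating $v$ shows that $\mathrm{opt}_N\le p$. The $N$-split of the single cluster that isolates a positive neighbor of $v$ costs $2N-p$.

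With $(N,p)=(3m,2m)$, both $p/(N-p)$ and $(2N-p)/p$ equal 2, which proves part 2. With $(N,p)=(2m+1,m+1)$, the unique optimum has a split with ratio at least $(3m+1)/(m+1)$, which completes part 3. ∎

**Proof of Theorem 3.** Sum the two counts in step 2 of Algorithm 1 over all possible pivots. A triangle with exactly two short edges contributes two cut short edges and one internal long edge. Other triangles contribute nothing. A suitable pivot therefore always exists.

Pay for the cut short edges by charging 2 to each internal long edge. Internal edges satisfy $x_e\le2\alpha$, so
$$F(\mathcal C)\le\sum_e\Big(w^+_e\mathbf 1[x_e>2\alpha]+2\cdot\mathbf 1[\alpha<x_e\le2\alpha]+2w^-_e\mathbf 1[x_e\le2\alpha]\Big).$$
For $\alpha$ uniform in $(0,1/2)$, the three events have probabilities $x_e$, $\min\{x_e,1-x_e\}$ and $1-x_e$. By (1), the middle probability is at most $w^+_ex_e+w^-_e(1-x_e)$. The returned clustering thus has $F(\mathcal C)$ at most the LP optimum, which is at most $3w^+(E\setminus\mathcal B)+4w^-(\mathcal B)$ for every $\mathcal B$. Now apply (2). ∎

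The rest of the Supplement proves Theorem 2. Fix $\delta\le1/(400\tau)$ with $1/\delta$ an integer. Constants hidden in $O(\cdot)$ depend only on $\tau$.

### S2 Local rounding of a pseudo-clustering

The first lemma is the standard conditioning argument of [10, 11]. It applies to consistent local distributions on partitions, and equally to those on vertex labelings.

**Lemma 1.** *Fix a vertex set $S_0$. Let $\xi_1,\dots,\xi_N$ be $0/1$ variables, each determined by the configuration on $S_0$ and one further vertex. If the level is at least $|S_0|+t+2$, there is a list $\Xi$ of fewer than $t$ of these variables such that*
$$\mathbb E\sum_{i,j}|\operatorname{Cov}(\xi_i,\xi_j\mid\Xi)|\le\frac N{\sqrt t}\sum_i\operatorname{Var}\xi_i.$$

*Proof.* Condition successively on uniformly random variables from the list. Let $V_s$ be the expected sum of the conditional variances after $s$ steps. For binary variables, the law of total variance gives
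$$V_s-V_{s+1}=\frac1N\,\mathbb E\sum_{i,j}\frac{\operatorname{Cov}_s(\xi_i,\xi_j)^2}{\operatorname{Var}_s\xi_j},$$
where $0/0=0$. For some $s<t$, this difference is at most $V_0/t$. By Cauchy–Schwarz,
$$\mathbb E\sum_{i,j}|\operatorname{Cov}_s(\xi_i,\xi_j)|\le\sqrt{(NV_0/t)\cdot NV_s}\le NV_0/\sqrt t.$$
Fix a choice of variables that does at least as well as this average. ∎

**Lemma 2.** *There is a level $r=r(\delta)$ with the following property. Given a pseudo-clustering, a vertex set $X$ and $u\in X$, put $\mu=|X|\sum_{v\in X}x_{uv}$.*

*(a) One can compute in polynomial time a distribution, with support of constant size, on arrays $m_{vi}\ge0$ such that $\sum_im_{vi}\le1$ and*
$$\sum_{v,z\in X}\Big|y_{vz}-\mathbb E\sum_im_{vi}m_{zi}\Big|\le\delta\mu.$$

*(b) For all $\psi_v\in[0,1]$, we have $\sum_{v,z\in X}\psi_v\psi_z(y_{uvz}-y_{uv}y_{uz})\ge-\delta\mu$.*

*(c) If the pseudo-clustering is $k$-bounded, then $\chi_k(|X|)\le(1+\delta)\sum_{e\subseteq X}x_e$.*

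*The double sums are over ordered pairs and include $v=z$.*

*Proof.* Let $q=2/\delta$. Take seeds $u_0=u$ and $u_1,\dots,u_q$, the latter independent and uniform in $X$. Let $\xi_{vi}$ indicate that $i$ is the least index with $v\sim u_i$. Then
$$y_{vz}-\sum_i\mathbb E\,\xi_{vi}\xi_{zi}=\Pr[v\sim z\text{ and }v\text{ is with no seed}].$$
Fix $v$ and take $z$ uniform in $X$. The $q+1$ samples $z,u_1,\dots,u_q$ are exchangeable. For each of them, consider the event that $v\not\sim u$ and that it is the only sample together with $v$. These events are disjoint, so each has probability at most $x_{uv}/(q+1)$. We can therefore fix the seeds so that the displayed differences sum to at most $\delta\mu/2$.

Next, $\sum_i\operatorname{Var}\xi_{vi}\le x_{uv}+\sum_{i\ge1}\mathbb E\,\xi_{vi}\le2x_{uv}$. Apply Lemma 1 to these $(q+1)|X|$ variables. The expected sum of the absolute conditional covariances is at most $2(q+1)\mu/\sqrt t$, which is at most $\delta\mu/2$ for a large constant $t$. Setting $m_{vi}=\mathbb E[\xi_{vi}\mid\Xi]$ proves (a). The seeds and $\Xi$ can be found by exhaustive search.

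The sum in (b) equals
$$\operatorname{Var}\Big(\sum_v\psi_vm_{v0}\Big)+\mathbb E\sum_{v,z}\psi_v\psi_z\operatorname{Cov}(\xi_{v0},\xi_{z0}\mid\Xi),$$
which is at least $-\delta\mu$.

For (c), write $\Sigma=\sum_{e\subseteq X}x_e$, and choose $u$ with $\mu\le2\Sigma$. The size constraints give $\sum_vm_{vi}\le k$ for every $i$ and every value of $\Xi$. By (a) and Observation 1,
$$|X|^2-2\Sigma\le\mathbb E\sum_i\Big(\sum_vm_{vi}\Big)^2+2\delta\Sigma\le|X|^2-2\chi_k(|X|)+2\delta\Sigma.$$
This rearranges to (c). ∎

### S3 One rounding step

By Lemma 2(c), a surcharge of $x_e$ on every internal edge pays for later splitting, up to a factor $1+\delta$. Define the *excess* of an edge as its cost, including any surcharge, minus $2\ell_e$.

A cut edge has excess $w^+_e-2\ell_e$. An edge kept with probability exactly $y_e$ has expected excess $x_ey_e-\ell_e$. Since $w^-_e\ge1-w^+_e$, these quantities are at most
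$$\mathrm{out}_e=w^+_e(2y_e-1)-2(1-w^+_e)y_e\qquad\text{and}\qquad\mathrm{in}_e=-w^+_ex_e^2-(1-w^+_e)y_e^2,$$
respectively. If $y_e\ge1/16$, set
$$h_e=\min\{1,2y_e\},\qquad\psi_e=w^+_e\min\{1,2x_e\}.$$
Otherwise set $h_e=\psi_e=0$. Extend these definitions to loops by $y_{vv}=w^+_{vv}=1$ and $w^-_{vv}=0$. For any three vertices, not necessarily distinct, let
$$\Delta(u;v,z)=|h_{uv}-h_{uz}|\,\mathrm{out}_{vz}+\min\{h_{uv},h_{uz}\}\,\mathrm{in}_{vz}+\psi_{uv}\psi_{uz}(y_{uvz}-y_{uv}y_{uz}).$$

**Lemma 3.** $\Delta(u;v,z)+\Delta(v;u,z)+\Delta(z;u,v)\le0$.

*Proof.* The expression is affine in each of the three weights $w^+$. We may thus assume that each edge is *positive* ($w^+=1$) or *negative* ($w^+=0$). Name the edges by their $y$-values $a\ge b\ge c$, and write $\bar a=1-a$, and similarly $\bar b$ and $\bar c$. Local consistency gives $c\ge a+b-1$ and $y_{uvz}\le c$. The expression is therefore at most
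$$\Gamma=\Gamma'+(h_c\,\mathrm{in}_a+\psi_a\psi_c\,c\bar a)+(h_c\,\mathrm{in}_b+\psi_b\psi_c\,c\bar b),$$
where
$$\Gamma'=(h_b-h_c)\,\mathrm{out}_a+(h_a-h_c)\,\mathrm{out}_b+(h_a-h_b)\,\mathrm{out}_c+h_b\,\mathrm{in}_c+\psi_a\psi_b(c-ab).$$

**Case 1:** *$c\ge1/2$.* All three values of $h$ equal 1, and the in-terms sum to at most $-(\bar a^2+\bar b^2+\bar c^2)$. Each of $c-ab$, $c\bar a$ and $c\bar b$ is at most $1/4$. The $\psi$-terms thus sum to at most $\bar a\bar b+\bar a\bar c+\bar b\bar c$, and $\Gamma\le0$.

From now on $c<1/2$, so $\mathrm{out}_c\le0$. We also have $\Gamma\le\Gamma'$. Indeed, both parentheses in $\Gamma$ vanish if $c<1/16$. Otherwise $h_c=2c$, and the first is at most $-2c\bar a^2+2c\bar a^2=0$ for positive $a$, while $\psi_a=0$ for negative $a$. The second is treated in the same way.

**Case 2:** *$b<1/16$, or one of $a,b$ is negative.* If $b<1/16$, then $\Gamma'=h_a(\mathrm{out}_b+\mathrm{out}_c)\le0$. Otherwise, let $f$ be a negative edge among $a,b$, and let $e$ be the other. Then
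$$\Gamma'\le(h_f-h_c)\,\mathrm{out}_e-2f(h_e-h_c).$$
This is nonpositive if $\mathrm{out}_e\le0$. If $\mathrm{out}_e>0$, then $h_e=1$ and $\mathrm{out}_e\le1$, and we use $h_f-h_c\le h_f(1-h_c)\le2f(1-h_c)$.

In the remaining cases, $a$ and $b$ are positive and $b\ge1/16$.

**Case 3:** *$a\le1/2$.* If $c<1/16$, then $\Gamma'\le7ab-2a-2b+c$. The bilinear part is at most $-1/16$ at the four corners of $[1/16,1/2]^2$, and hence throughout that square.

If $c\ge1/16$, all out-terms are nonpositive, and $c-ab\le c\bar a\le\min\{2c\bar a^2,\,2b\bar c^2\}$. For positive $c$, the term $h_b\,\mathrm{in}_c=-2b\bar c^2$ pays for $c-ab$. For negative $c$, the first parenthesis in $\Gamma$ equals $-2c\bar a^2$ and pays for it.

**Case 4:** *$b\ge1/2$.* Put $\sigma=a+b-1\in[0,c]$ and $p=\bar a\bar b$, so that $ab=\sigma+p$. Since $\bar a,\bar b\le1/2$, we have $(1-2\sigma)/4\le p\le1/4$. Here
$$\Gamma'=2\sigma(1-h_c)+\mathrm{in}_c+4p(c-\sigma-p).$$

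If $c<1/16$, then $p\ge7/32$ and $\Gamma'\le2c-4p^2<0$.

If $c\ge1/16$ is positive, then $\Gamma'\le2\sigma(1-2c)-\bar c^2+(c-\sigma)^2$, which is convex in $\sigma$. Its values at $\sigma=0$ and $\sigma=c$ are $c^2-\bar c^2$ and $2c(1-2c)-\bar c^2$. Both are at most $1/4-\bar c^2\le0$.

If $c\ge1/16$ is negative, we use $\bar a^2+\bar b^2\ge2p$ and $c\ge\sigma$ to get
$$\Gamma\le2\sigma(1-2c)-c^2-4p(\sigma+p)\le2\sigma-5\sigma^2-\left(\tfrac14-\sigma^2\right)=-\left(2\sigma-\tfrac12\right)^2.$$

**Case 5:** *$b<1/2<a$.* Put $d=b-c$. Then $0\le d\le\bar a<1/2$ and $c-ab=b\bar a-d$.

If $c<1/16$, then $\Gamma'\le4b-1-4b\bar a+2\bar a(b\bar a-d)$, which decreases with $\bar a$. Substituting $\bar a=d$ and then using $d\ge b-1/16\ge0$ gives
$$\Gamma'\le4b-1-4bd-d^2\le-5b^2+\tfrac{35}8b-1<0.$$

If $c\ge1/16$ is positive, then
$$\Gamma'=2d(1-3\bar a)+2b\bar a^2-2b\bar c^2-2(1-2b)(1-2c).$$
This is convex in $\bar a$ and nonpositive at $\bar a=1/2$. We have $\bar c^2\ge(1/2+d)^2\ge2d$ and $1-2c\ge2d$, so its value at $\bar a=0$ is at most $-2d(1-2b)\le0$.

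If $c\ge1/16$ is negative, then
$$\Gamma=2d(1-3\bar a+\bar a^2)-\big[1-2b+2c(\bar b^2+bc)\big].$$
The first term is largest at $\bar a=d$. With $d$ fixed and $c=b-d$, the derivative of the bracket in $b$ is
$$-2+2(\bar b^2+bc)+2c(b+c-2\bar b)\le0.$$
The bracket is therefore at least its value $(1-2d)(1-d)/2$ at $b=1/2$. Hence
$$2\Gamma\le4d^3-14d^2+7d-1=-\left(\tfrac{82}7-4d\right)\left(d-\tfrac27\right)^2-\tfrac d{49}-\tfrac{15}{343}<0.\qquad∎$$

**Lemma 4.** *Let $\gamma=400\tau\delta$. Given a pseudo-clustering of level $r(\delta)$ on a nonempty set $U$, one can find in polynomial time a vertex $u$, a nonempty set $X\subseteq\{v\in U:y_{uv}\ge1/16\}$ and a clustering $\mathcal P$ of $X$ such that*
$$w^+(E_X\setminus\mathcal P)+w^-(\mathcal P)+x(\mathcal P)\le(2+\gamma)\,\ell(E_X). \tag{3}$$
*Here $E_X$ is the set of edges within $U$ that meet $X$.*

*Proof.* Let $\theta$ be the maximum of $1/16$ and a uniform number in $[0,1/2]$. For a pivot $u$, take $X=\{v\in U:y_{uv}\ge\theta\}$, which contains $u$. An edge $vz$ has exactly one endpoint in $X$ with probability $|h_{uv}-h_{uz}|$. It has both endpoints in $X$ with probability $\min\{h_{uv},h_{uz}\}$.

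Draw an array from Lemma 2(a). Independently place each $v\in X$ in cluster $i$ with probability $m_{vi}$, and make it a singleton with the remaining probability. If an edge inside $X$ is kept with overall probability $q_e$, its expected excess is at most $\mathrm{in}_e+2\tau|q_e-y_e|$.

Put $N_u=\{v\in U:y_{uv}\ge1/16\}$ and $Q=\sum_u|N_u|\sum_{v\in N_u}x_{uv}$. By Lemma 2(a), the expected excess of $E_X$, summed over all pivots, is at most
$$\frac12\sum_{u,v,z\in U}\Big(|h_{uv}-h_{uz}|\,\mathrm{out}_{vz}+\min\{h_{uv},h_{uz}\}\,\mathrm{in}_{vz}\Big)+\tau\delta Q.$$
Terms with $v=z$ vanish in this sum. Lemma 3 gives $\sum_{u,v,z}\Delta(u;v,z)\le0$. By Lemma 2(b), applied to each $N_u$, the covariance terms of the $\Delta$'s sum to at least $-\delta Q$. The displayed expression is therefore at most $\delta Q/2+\tau\delta Q\le\frac32\tau\delta Q$.

It remains to pay for $Q$. For $v,z\in N_u$, we have $h_{zu}\ge1/8$ and $\ell_{uv}\ge\min\{x_{uv},y_{uv}\}\ge x_{uv}/16$. Thus
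$$\sum_{\text{pivots}}\mathbb E\,\ell(E_X)=\frac12\sum_{z,u,v}\max\{h_{zu},h_{zv}\}\,\ell_{uv}\ge\frac Q{256}.$$
Since $\frac32\cdot256\le400$, inequality (3) holds on average. To find an outcome that satisfies it, enumerate the pivots, the sets $X$ and the arrays, and fix the independent choices by conditional expectations. ∎

### S4 Heavy and light vertices

Let $\eta=1/(20\tau)$. An *atom* is a set $A$ with $|A|\ge2$ such that
$$w^-(v,A)+w^+(v,V\setminus A)\le\eta|A|\qquad\text{for all }v\in A.$$

**Trimming.** Start with the output of Algorithm 1, whose cost $Z_0$ is at most $4\,\mathrm{opt}_n$. Call a vertex $v$ of a cluster $C$ *bad* if $w^-(v,C)+w^+(v,V\setminus C)>\eta|C|/4$. Let $b_C$ be the number of bad vertices in $C$. If $b_C\le\eta|C|/4$, make the bad vertices singletons. Otherwise make all vertices of $C$ singletons.

Every surviving nonsingleton cluster $A$ is an atom, since the defining sum is at most $\eta|C|/2\le\eta|A|$. At most $4b_C|C|/\eta$ edges of $C$ are cut, and $\sum_Cb_C\,\eta|C|/4\le2Z_0$. The resulting clustering $\mathcal C_1$ therefore has cost
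$$Z=O(\mathrm{opt}_n).$$
Call its singleton vertices *free*.

If $Z\le1/3$, then $\mathcal C_1$ is already 2-universal. Indeed, any $\mathcal B\ne\mathcal C_1$ differs from $\mathcal C_1$ on some edge, so (1) gives $\operatorname{cost}(\mathcal B)\ge1-Z\ge2Z$. The bound in (2) is then at most $2Z+\operatorname{cost}(\mathcal B)\le2\operatorname{cost}(\mathcal B)$. If $\mathcal B=\mathcal C_1$, no splitting occurs. Assume from now on that $Z>1/3$.

**The threshold.** Write $\deg(v)=w^+(v,V)$. Let $s(v)=|A|$ if $v$ lies in an atom $A$ of $\mathcal C_1$, and let $s(v)=\deg(v)$ if $v$ is free. In both cases,
$$s(v)/3\le\deg(v)\le2s(v).$$
Consider the $1/\delta$ values $D=\delta^i\lceil\sqrt Z\rceil$ with $3\le i\le2+1/\delta$. The intervals $[D,D/\delta)$ are disjoint. We can thus choose $D$ so that the edges cut by $\mathcal C_1$ at vertices with $s(v)\in[D,D/\delta)$ have total positive weight at most $2\delta Z$. Set
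$$H=\{v:s(v)\ge D\},\qquad L=V\setminus H,\qquad\kappa=\lfloor4D\rfloor+1.$$
Let $E_{HL}$ be the set of edges between $H$ and $L$. All of them are cut by $\mathcal C_1$. Since $\lceil\sqrt Z\rceil^2\le4Z$, we also have
$$D+D^2\le8\delta^3Z. \tag{4}$$

**Lemma 5.** *Let $\mathcal B$ be an optimal $k$-bounded clustering. Every cluster of $\mathcal B$ that meets $L$ has at most $\kappa$ vertices, and $w^+(\mathcal B\cap E_{HL})=O(\delta)\,\mathrm{opt}_k$.*

*Proof.* Let $v\in L$ lie in the cluster $S$. Isolating $v$ cannot lower the cost, so $w^+(v,S)\ge w^-(v,S)$. By (1), $|S|-1\le2\deg(v)\le4D$.

Heavy endpoints $u$ with $s(u)<D/\delta$ contribute at most $2\delta Z$ to $w^+(\mathcal B\cap E_{HL})$. Suppose that $s(u)\ge D/\delta$ and that the cluster of $u$ meets $L$. Then $\mathcal B$ keeps positive weight at most $4D\le12\delta\deg(u)$ at $u$, and so cuts at least $\deg(u)/2$ there. Such vertices contribute at most $48\delta\,\mathrm{opt}_k$ in total. ∎

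**Lemma 6.** *One can find in polynomial time a clustering $\mathcal C_H$ that minimizes $F$ on the instance induced by $H$, up to an additive error of $4\delta Z$.*

*Proof.* Minimizing $F$ is the same as maximizing $g(\mathcal C)$, where $g_e=w^+_e-2w^-_e$. We have
$$-2\tau\le g_e\le w^+_e\le1,\qquad1-3w^-_e\le g_e\le3w^+_e-2.$$
Let $\mathcal C^*$ be a maximizer on $H$.

**Atoms are preserved.** Let $A\subseteq H$ be an atom of $\mathcal C_1$, and let $S_v$ be the cluster of $v$ in $\mathcal C^*$. Making $A$ a cluster of its own changes $g$ by at least
$$\sum_{v\in A}\Big(\tfrac12|A\setminus S_v|+2|S_v\setminus A|-3\eta|A|\Big).$$
This is nonpositive, so some cluster $S$ has $|A\setminus S|\le6\eta|A|$ and $|S\setminus A|\le\frac32\eta|A|$. Moving a vertex of $A\setminus S$ into $S$ would increase $g$ by at least
$$|A|-2|A\setminus S|-2\tau|S\setminus A|-3\eta|A|\ge(1-18\tau\eta)|A|>0.$$
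Hence $A\subseteq S$. Since $|S\setminus A|<|A|$ holds for every atom, no two atoms share a cluster.

**Few labels suffice.** Let $R$ be the set of free vertices in $H$. Their degrees are at least $D$ and sum to at most $2Z$. Thus $|R|^2\le MZ$, where $M=4\delta^{-4-2/\delta}$. Put $T=M/\delta$.

At most $T$ clusters of $\mathcal C^*$ contain more than $|R|/T$ free vertices. Call these clusters *crowded*, and guess the atoms that they contain by trying all possibilities. Allow each $v\in R$ the following labels:

- any guessed atom;
- any of $T$ initially empty clusters, shared by all of $R$;
- any of the $T$ atoms $A\subseteq H$ with the largest $w^+(v,A)$;
- a private singleton cluster.

All crowded clusters can be represented with these labels. Keep any other free vertex $v$ with its atom if that atom is on its list, and otherwise make $v$ a singleton. The latter loses at most $\deg(v)/T+|R|/T$. Some labeling is therefore within $(2Z+MZ)/T\le3\delta Z$ of $g(\mathcal C^*)$.

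**Finding the labels.** The objective consists of a constant, terms depending on one label, and a term $g_{vz}$ for each pair in $R$ with equal labels. Maximize it over consistent local distributions on labelings of at most $t+2$ vertices. Apply Lemma 1 to the label indicators, and then draw the labels independently from their conditional marginals.

Terms depending on one label are preserved in expectation. The pair terms lose at most $2\tau(3T+1)|R|^2/\sqrt t$, which is at most $\delta Z$ for a large constant $t$. Enumeration and conditional expectations make the procedure deterministic. ∎

For $k\le\kappa$, let $\lambda_k$ be the least LP-cost of a $k$-bounded pseudo-clustering of level $r(\delta)$ on $L$.

**Lemma 7.** *One can find in polynomial time a clustering $\mathcal C_L$ of the instance induced by $L$ such that, for all $k\le\kappa$,*
$$\operatorname{cost}(\mathcal C_L)+\chi_k(\mathcal C_L)\le2\lambda_k+O(\delta)(\lambda_k+Z).$$

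*Proof.* Group the values of $k$ by $j(k)=1+\lfloor\lambda_k/(\delta Z)\rfloor$. For each $j$ that occurs, let $k_j$ be the least member of its group. Fix an optimal $k_j$-bounded pseudo-clustering, with distances $x^j$, and give it the weight $\omega_j=2^{-j}$.

While the set $U$ of unclustered light vertices is nonempty, average these pseudo-clusterings in proportion to their weights. Apply Lemma 4 to the restriction of this average to $U$, output $\mathcal P$, and remove $X$. Let $a_j$ and $b_j$ be the left and right sides of (3), evaluated for the $j$th pseudo-clustering. By linearity,
$$\sum_j\omega_j(a_j-b_j)\le0. \tag{5}$$

Each step is small. Every pseudo-clustering in use satisfies $\sum_{v\ne u}y_{uv}\le4D$ for all $u$, so $|X|\le1+64D$. Light vertices have degree at most $2D$. Hence $a_j\le66\tau D|X|$ and $b_j\le18\tau D|X|$. By (4),
$$0\le a_j,b_j\le W:=66\tau D(1+64D)=O(\delta^3Z).$$

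After the step, multiply $\omega_j$ by $1+\delta(a_j-b_j)/W$. By (5), the total weight never increases, so every weight stays at most 1. Let $A_j$ and $B_j$ be the sums of $a_j$ and $b_j$ over all steps. We take logarithms and use $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, together with $(a_j-b_j)^2\le W(a_j+b_j)$. This gives
$$(1-\delta)A_j\le(1+\delta)B_j+jW/\delta. \tag{6}$$

Every edge within $L$ belongs to $E_X$ in exactly one step. Therefore
$$A_j=\operatorname{cost}(\mathcal C_L)+x^j(\mathcal C_L),\qquad B_j=(2+\gamma)\lambda_{k_j}.$$
Now fix $k$ and let $j=j(k)$. Then $\lambda_{k_j}\le\lambda_k+\delta Z$ and $jW/\delta=O(\delta)(\lambda_k+Z)$. By Lemma 2(c),
$$\chi_k(\mathcal C_L)\le\chi_{k_j}(\mathcal C_L)\le(1+\delta)\,x^j(\mathcal C_L).$$
Substituting into (6) proves the bound.

There are at most $n$ steps, and $j=O(n^2/\delta)$. Each multiplier is computed from the fixed LP solutions, so all weights have polynomial bit length. ∎

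### S5 Proof of Theorem 2

Let $\mathcal C=\mathcal C_H\cup\mathcal C_L$. Fix any $k$ and an optimal $k$-bounded clustering $\mathcal B$, with restrictions $\mathcal B_H$ and $\mathcal B_L$. The quantity $\operatorname{cost}(\mathcal C)+\chi_k(\mathcal C)$ has three parts.

- **Edges within $H$.** By (2) and Lemma 6, these contribute at most $2\operatorname{cost}(\mathcal B_H)+4\delta Z$.
- **Edges within $L$.** Put $k'=\min\{k,\kappa\}$. By Lemma 5, $\mathcal B_L$ is $k'$-bounded, so $\lambda_{k'}\le\operatorname{cost}(\mathcal B_L)$. Since $\chi_k\le\chi_{k'}$, Lemma 7 bounds the contribution by $2\operatorname{cost}(\mathcal B_L)+O(\delta)(\mathrm{opt}_k+Z)$.
- **Edges joining $H$ and $L$.** By Lemma 5, these contribute at most $w^+(E_{HL}\setminus\mathcal B)+O(\delta)\,\mathrm{opt}_k$.

Since $Z=O(\mathrm{opt}_n)$ and $\mathrm{opt}_n\le\mathrm{opt}_k$, the total is at most $(2+O(\delta))\,\mathrm{opt}_k$. The clustering $\mathcal C$ does not depend on $k$. It is therefore $(2+\varepsilon)$-universal once $\delta$ is small enough in terms of $\varepsilon$ and $\tau$. ∎
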